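# A Short Proof that Series-Parallel Graphs are Windy Postman Ideal

Claude

*Autonomous unpublished manuscript*

The flow and odd-cut constraints of the *windy postman problem* on a graph $G$, with nonnegative integer edge requirements $l$ and integer vertex demands $b$, define a polyhedron $O(G,l,b)$. Zaragoza Martínez (2005) showed that this polyhedron is integral for all $l$ and $b$ exactly when $G$ is series-parallel, which settled a conjecture of Win (1987). We give a short and elementary proof of his theorem. It rests on one observation: in a series-parallel graph, if each value of an integral circulation is replaced by its distance to the nearest multiple of four, then a suitable choice of signs gives a circulation again.

**Keywords:** windy postman problem, series-parallel graphs, integral polyhedra, circulations

**Contents:** 1 Preliminaries · 2 The Windy Postman Problem · 3 Windy Postman Ideal Graphs · 4 Conclusions

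## 1 Preliminaries

Graphs are finite and undirected, with loops and parallel edges allowed. Each edge $e$ of $G=(V,E)$ gives two opposite arcs $e^+\in E^+$ and $e^-\in E^-$. For $S\subseteq V$, we write $\bar S=V\setminus S$, $\delta(S)$ for the set of edges with exactly one end in $S$, and $\vec\delta(S)$ for the set of arcs leaving $S$. The sum of the entries of a vector $x$ over a set $A$ is $x(A)$.

Given $b\in\mathbb Z^V$, a *$b$-flow* is a vector $z\in\mathbb R^E$, with entries of either sign, such that sending $z_e$ units along each arc $e^+$ produces net inflow $b_v$ at each vertex $v$. A *circulation* is a $0$-flow. We may always reorient an edge $e$ by exchanging the names of its arcs and negating $z_e$. Given $T\subseteq V$, a *$T$-join* is a set $J\subseteq E$ such that $T$ is the set of vertices of odd degree in $(V,J)$. All random objects below take finitely many values, with rational probabilities.

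A graph is *series-parallel* if it has no $K_4$ minor or, equivalently, contains no subdivision of $K_4$. Besides basic properties of polyhedra, the only result that our proof takes from the literature is the following; see Dirac (1952) and Duffin (1965).

**Theorem 1 (Dirac)** *A series-parallel graph with at least one edge has a loop, two parallel edges, or a vertex of degree one or two.*

## 2 The Windy Postman Problem

In the windy postman problem of Minieka (1979), each arc has a nonnegative cost, and one looks for a cheapest closed walk that uses every edge in at least one direction. Let $x_a\ge 0$ count the traversals of arc $a$. Then $x$ is balanced at each vertex, it uses each edge at least once, and it uses each cut of odd size $k$ at least $k+1$ times. These linear conditions define a polyhedron $O(G)$, and $G$ is called *windy postman perfect* when $O(G)$ is integral. On such graphs the problem can be solved in polynomial time (Grötschel and Win, 1992).

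Win (1987, 1989) showed that forests and graphs with all degrees even are windy postman perfect, and he conjectured the same for series-parallel graphs. Zaragoza Martínez (2005) established the stronger Theorem 5 below; see also Zaragoza Martínez (2003, 2008). His argument, the only earlier one that we know, takes a fractional extreme point in a minor-minimal counterexample. It needs closure under minors, a lemma on the integral edges of that point, and a reduction to 2-connected graphs. It then treats parallel and series pairs of edges in several cases, according to which edges are fractional and which edge and odd-cut constraints are tight.

We use the series-parallel reductions only on two much simpler objects, a circulation and a $T$-join. Given an extreme point of the polyhedron, we first write its net flow as an average of integral flows with suitable parities, paying no attention to their size. An exchange argument then brings these flows within two units of each other on every edge, and integrality follows edge by edge.

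Several ingredients are classical. The use of $T$-joins for the parity part of a postman problem goes back to Edmonds and Johnson (1973), and Lemma 4 is a special case of their theorem. Balancing a list two members at a time, with a sum of squares as potential, is a standard device, familiar from equitable edge colourings. The induction in Lemma 2 resembles the usual proof that bridgeless series-parallel graphs have nowhere-zero 3-flows. The necessity part of Theorem 5 follows Zaragoza Martínez (2005), with the fractional point written out. What we believe to be new is the parity-preserving exchange of Lemmas 2 and 3 and its use here.

## 3 Windy Postman Ideal Graphs

Fix $l\in\mathbb Z_+^E$ and $b\in\mathbb Z^V$ with $b(V)=0$. A set $S\subseteq V$ is *odd* when $b(S)+l(\delta(S))$ is an odd number. The polyhedron $O(G,l,b)$ consists of the vectors $x\in\mathbb R^{E^+\cup E^-}$ such that

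$$
\begin{aligned}
x(\vec\delta(\bar v))-x(\vec\delta(v))&=b_v &&\text{for all } v\in V, &&(1)\\
x_{e^+}+x_{e^-}&\ge l_e &&\text{for all } e\in E, &&(2)\\
x(\vec\delta(S))+x(\vec\delta(\bar S))&\ge l(\delta(S))+1 &&\text{for all odd } S\subseteq V, &&(3)\\
x_{e^+},\,x_{e^-}&\ge 0 &&\text{for all } e\in E. &&(4)
\end{aligned}
$$

Thus $O(G)=O(G,\mathbf 1,0)$. The graph $G$ is *windy postman ideal* when, for every such $l$ and $b$, all extreme points of $O(G,l,b)$ are integral.

For integral $x$, constraint (3) follows from (1) and (2). Indeed, its left-hand side is at least $l(\delta(S))$ by (2), and summing (1) over $S$ shows that it has the parity of $b(S)$.

For an integer $a$, let $r(a)\in\{0,1,2\}$ be the distance from $a$ to the nearest multiple of four.

**Lemma 2** *If $d$ is an integral circulation in a series-parallel graph $G$, then $G$ has a circulation $d'$ with $|d'_e|=r(d_e)$ for all $e\in E$.*

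**Proof.** We use induction on $|E|$, the case $E=\emptyset$ being trivial. By Theorem 1, one of the following cases applies.

If $e$ is a loop, delete it, apply induction, and put $d'_e=r(d_e)$. The same works if $e$ has an end of degree one, since then $d_e=0$.

*Series case.* Let $e$ and $f$ be the two edges at a vertex of degree two, oriented so that one enters it and the other leaves it. Then $d_e=d_f$. Apply induction to $G/e$ and put $d'_e=d'_f$.

*Parallel case.* Let $e$ and $f$ be parallel and oriented alike. Choose integers $\alpha\equiv d_e$ and $\beta\equiv d_f \pmod 4$ such that $|\alpha|$, $|\beta|$ and $|\alpha+\beta|$ are all at most $2$. This is possible because the residue $2$ can be represented by either $2$ or $-2$. The three absolute values are then $r(d_e)$, $r(d_f)$ and $r(d_e+d_f)$. Merge $e$ and $f$ into one edge $g$ with $d_g=d_e+d_f$. Induction gives a circulation with $d'_g=\pm(\alpha+\beta)$, and we put $(d'_e,d'_f)=\pm(\alpha,\beta)$ with the same sign. □

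**Lemma 3** *In a series-parallel graph, any list of $N$ integral $b$-flows can be replaced by a list $z^1,\dots,z^N$ of integral $b$-flows that has the same sum, has the same number of odd values on each edge, and satisfies $|z^i_e-z^j_e|\le 2$ for all $i$, $j$ and $e$.*

**Proof.** Among the lists with the given sum and the given numbers of odd values, choose one that minimizes the nonnegative integer $\sum_i\|z^i\|^2$. Suppose that some circulation $d=z^i-z^j$ has an entry of absolute value at least $3$. Take $d'$ from Lemma 2. Then $\|d'\|<\|d\|$, and $h=\frac12(d-d')$ is an integral circulation. Replace $z^i$ and $z^j$ by the $b$-flows $z^i-h$ and $z^j+h$, which have the same sum and have difference $d'$.

If $d_e$ is even, then $d'_e\equiv d_e\pmod 4$, so $h_e$ is even and neither value on $e$ changes parity. If $d_e$ is odd, then so is $d'_e$, and exactly one of the two values on $e$ is odd, both before and after the change. So the numbers of odd values are preserved. But the sum of squares drops by $\frac12(\|d\|^2-\|d'\|^2)>0$, a contradiction. □

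Edmonds and Johnson (1973) proved the next lemma for all graphs. We include a direct proof of the case that we need.

**Lemma 4** *Let $G$ be series-parallel, let $T\subseteq V$, and let $s\in\mathbb Q_+^E$ satisfy $s(\delta(S))\ge 1$ whenever $|S\cap T|$ is odd. Then there is a random $T$-join $J$ with $\Pr(e\in J)\le s_e$ for all $e\in E$.*

**Proof.** We use induction on $|E|$. If $E=\emptyset$, then $T=\emptyset$ and we take $J=\emptyset$. Loops can be deleted. Parallel edges $e$ and $f$ can be merged into one edge of value $s_e+s_f$: whenever the join uses that edge, use $e$ or $f$ instead, with probabilities proportional to $s_e$ and $s_f$.

Otherwise, some vertex $v$ has degree one or two. Contract an edge $e$ at $v$, and put the new vertex in $T$ if exactly one end of $e$ was in $T$. This preserves the hypothesis. Each join of $G/e$ becomes a $T$-join of $G$ once we add $e$ if the parity at $v$ requires it. So, for each edge $e$ at $v$, induction gives a random $T$-join $J_e$ that meets all bounds except possibly the one on $e$.

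If $\delta(v)=\{e\}$, then $J_e$ works, since it uses $e$ only if $v\in T$, in which case $s_e\ge1$. So let $\delta(v)=\{e,f\}$ with $s_e\ge s_f$. If $v\notin T$, every $T$-join contains both edges or neither, and again $J_e$ works. If $v\in T$, every $T$-join contains exactly one of them, so the bounds on $e$ and $f$ read
$$1-s_e\le\Pr(f\in J)\le s_f .$$
This interval is nonempty because $s(\delta(v))\ge1$. Since $J_f$ meets the lower bound and $J_e$ meets the upper bound, one of them or a mixture of the two meets both. □

We can now prove the characterization.

**Theorem 5 (Zaragoza Martínez)** *The windy postman ideal graphs are exactly the series-parallel graphs.*

**Proof.** *Sufficiency.* Let $G$ be series-parallel and let $x$ be an extreme point of $O(G,l,b)$. In particular, $x$ is rational. Put
$$\varphi_e=x_{e^+}-x_{e^-},\qquad s_e=x_{e^+}+x_{e^-}-l_e,\qquad T=\{v\in V: b_v+l(\delta(v))\text{ is odd}\}.$$
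By (1), $\varphi$ is a $b$-flow. A set $S$ is odd exactly when $|S\cap T|$ is odd, so (2) and (3) give the hypothesis of Lemma 4. Let $J$ be the random $T$-join that it provides.

We first round $\varphi$. Fix a maximal forest $F\subseteq E$. Since a $b$-flow exists, $b$ sums to zero on each component of $G$. Hence any values on $E\setminus F$ extend to a unique $b$-flow, which is integral if those values are. Given $J$, choose for each $e\notin F$ a random integer $Z_e$ with mean $\varphi_e$, such that $Z_e-l_e$ is odd if $e\in J$ and even otherwise. For this it suffices to mix two integers of the required parity, one on each side of $\varphi_e$. Extend these values to an integral $b$-flow $Z$.

The mean of $Z$ is a $b$-flow that agrees with $\varphi$ outside $F$, so it equals $\varphi$. The set $J'=\{e\in E: Z_e-l_e\text{ is odd}\}$ is a $T$-join, because $Z(\delta(v))\equiv b_v\pmod 2$ for all $v$. The symmetric difference of $J$ and $J'$ has all degrees even and lies in the forest $F$, so $J'=J$.

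As the probabilities are rational, $Z$ is a uniformly chosen member of a list $z^1,\dots,z^N$ of integral $b$-flows, with repetitions allowed. This list satisfies
$$\frac1N\sum_i z^i=\varphi,\qquad \frac1N\,\bigl|\{i: z^i_e-l_e\text{ is odd}\}\bigr|\le s_e\quad\text{for all }e\in E.\tag{5}$$
By Lemma 3, we may also assume that $|z^i_e-z^j_e|\le2$ for all $i$, $j$ and $e$.

Next we turn these flows into points of the polyhedron. Let $t^i_e$ be the least integer that is at least $\max\{l_e,|z^i_e|\}$ and has the parity of $z^i_e$. Put
$$y^i_{e^+}=\tfrac12(t^i_e+z^i_e),\qquad y^i_{e^-}=\tfrac12(t^i_e-z^i_e).$$
Each $y^i$ is integral and satisfies (1), (2) and (4), so it lies in $O(G,l,b)$. We claim that
$$\frac1N\sum_i t^i_e\le x_{e^+}+x_{e^-}\quad\text{for all }e\in E.\tag{6}$$

- Suppose that $|z^i_e|\le l_e+1$ for all $i$. Then $t^i_e$ equals $l_e+1$ when $z^i_e-l_e$ is odd, and $l_e$ otherwise. By (5), the average is at most $l_e+s_e=x_{e^+}+x_{e^-}$.
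- Suppose that $|z^j_e|\ge l_e+2$ for some $j$. As the values on $e$ differ by at most two, they are all at least $l_e$ or all at most $-l_e$. Then $t^i_e=|z^i_e|$ for all $i$, and the average is $|\varphi_e|$, which is at most $x_{e^+}+x_{e^-}$ by (4).

Let $y$ be the average of the $y^i$, and let $\rho=x-y$. By (5) and (6), $\rho_{e^+}=\rho_{e^-}\ge0$ for all $e$. Thus both $x-\rho=y$ and $x+\rho$ lie in $O(G,l,b)$, and $\rho=0$ because $x$ is extreme. So $x$ is the average of the points $y^i$ of $O(G,l,b)$. Being extreme, it equals each of them, and is therefore integral.

*Necessity.* Suppose that $G$ contains a subdivision $K$ of $K_4$. View $K$ as a cycle $C$ through the branch vertices $v_1,v_2,v_3,v_4$, directed in this order, together with a $v_1v_3$-path $P$ and a $v_2v_4$-path $Q$. Let $b=0$, and let $l$ be $1$ on the edges of $K$ and $0$ elsewhere. Let $x$ be $\frac32$ on the forward arcs of $C$, $\frac12$ on both arcs of each edge of $P\cup Q$, and $0$ on all other arcs. Clearly $x$ satisfies (1), (2) and (4). An odd set $S$ contains one or three branch vertices, so $\delta(S)$ contains at least two edges of $C$, and (3) holds too.

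If $O(G,l,0)$ were integral, its smallest face containing $x$ would contain an integral point $y$, and every constraint tight at $x$ would be tight at $y$. So $y$ vanishes wherever $x$ does, and $y_{e^+}+y_{e^-}=1$ on $P\cup Q$. By (1), $y$ has a constant value $a_i$ on the forward arcs of $C$ from $v_i$ to $v_{i+1}$, with indices modulo $4$. Equality in (3) for $S=\{v_i\}$ gives $a_{i-1}+a_i=3$ for each $i$, so $a_1=a_3$ and $a_2=a_4$. Summing (1) over the vertices of $P$ gives $a_1+a_3=a_2+a_4$. Hence every $a_i$ equals $\frac32$, a contradiction. □

## 4 Conclusions

The necessity argument used only $b=0$ and requirements in $\{0,1\}$, so we recover the following refinement, also due to Zaragoza Martínez (2005).

**Corollary 6** *The polyhedra $O(G,l,0)$ with $l\in\{0,1\}^E$ are all integral exactly when $G$ is series-parallel.*

Taking $l=\mathbf 1$ gives the statement conjectured by Win.

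**Corollary 7** *Every series-parallel graph is windy postman perfect.*

The sufficiency argument depends on the structure of $G$ only through Lemmas 2 and 4. When $T=\emptyset$, it works in any graph. We take $J=\emptyset$, so that every difference $d$ arising in Lemma 3 has even entries. The edges with $d_e\equiv2\pmod 4$ then form a subgraph with all degrees even, and sending two units along an Eulerian orientation of this subgraph gives the required $d'$. Thus the same proof yields Win's result that graphs with all degrees even are windy postman perfect.
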